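# An efficient specification test for the variance function in nonparametric regression with arbitrary design and error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric form of the conditional variance is tested in a nonparametric location-scale model with a $d$-dimensional covariate. The statistic is built from the empirical characteristic function of new difference-based residuals. Its null limit is chi-square, also under homoscedasticity, for every bounded design and every Hölder smoothness $s>d/4$. The threshold $d/4$ cannot be lowered. When the null model has a free scale factor, the errors need only a finite variance. In that case the test directed at a given root-$n$ alternative attains the asymptotic power envelope for every error distribution, without knowing it. Models with a fixed scale and consistency against fixed alternatives are also treated.

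## 1 Introduction

Consider a response $Y$ and a covariate $X$ linked by
$$Y=m(X)+\sigma(X)\varepsilon, \tag{1}$$
where $m$ and $\sigma$ are unknown and $\varepsilon$ is independent of $X$, with mean 0 and variance 1. The covariate takes values in $R=[0,1]^d$. Neither $X$ nor $\varepsilon$ needs a density. From $n$ independent observations we want to test
$$H_0:\ \sigma^2(\cdot)=c\,\sigma^2(\cdot;\theta)\quad\text{for some }\theta\in\Theta\subset\mathbb R^p .$$
Either $c>0$ is unknown (*free scale*, coded $\omega=0$) or $c=1$ (*fixed scale*, $\omega=1$). Homoscedasticity is the free-scale case with $p=0$.

Our starting point is the main theorem of Pardo-Fernández and Jiménez-Gamero (2018), henceforth PJ. It expands the difference between two residual empirical characteristic functions (ecf) when $d=1$, $E\varepsilon^4<\infty$, and $m$, $\sigma$ and the design density are twice continuously differentiable. The resulting limit degenerates under homoscedasticity, and local alternatives enter through a single linear functional. The test of Dette et al. (2007) has the same two features.

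Other tests detect more root-$n$ alternatives. Dette and Hetzler (2008) use pseudo-residuals when $d=1$, and Chown and Müller (2018) use a weighted residual empirical process. The distance covariance test of Hu et al. (2022) allows any $d$. It requires more than $d$ derivatives of $m$ and of the design density, a smooth error density and four moments. Feng and Song (2026) test homoscedasticity without assuming that $\varepsilon$ and $X$ are independent, under smoothness of $m$ above $d$ and more than four moments. Kotekal and Kundu (2023) obtain minimax separation rates on a univariate grid.

Optimal and adaptive tests are known for parametric means (Bickel, 1978; Hammerstrom, 1981; Linton and Steigerwald, 2000). The threshold $d/4$ is known from variance estimation (Wang et al., 2008; Cai et al., 2009). Aronow and Lopatto (2026) establish it for a constant variance, with four moments and a design density bounded above and below. We know of no earlier test in model (1) that reaches the power envelope for a general unknown error law, even when $m$ is very smooth.

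We change the residuals and obtain an expansion of the PJ type for any $d$, any design, smoothness $s>d/4$ and two moments. The expansion is precise enough to allow the score function to be estimated from the data. This replaces the fourth moment in the results of PJ by a Fisher information, which we show to be the best possible constant.

Section 2 constructs the statistic, and Section 3 gives its behaviour under the null, fixed alternatives and local alternatives. Optimality is shown in Section 4 and the gain is evaluated in Section 5. Section 6 discusses limitations. The Appendix contains the proofs.

Some notation is needed. Limits are taken as $n\to\infty$, $C$ is a generic constant, and $Z,Z_1,Z_2,\ldots$ are independent standard normal variables, with $P(Z>z_\alpha)=\alpha$. The Hölder norm on $R$, based on derivatives up to order $\lceil s\rceil-1$, is $\|\cdot\|_{(s)}$. We put $\kappa=E(\varepsilon^2-1)^2\le\infty$. Fix a density $w>0$ on $\mathbb R$ with $\int t^4w(t)dt<\infty$. The space $\mathcal H$ of complex functions in $L_2(w)$ is regarded as a *real* Hilbert space, with $\langle f_1,f_2\rangle=\mathrm{Re}\int f_1\bar f_2w$. Finally, $\Phi(x)\in\mathcal H$ is the function $t\mapsto e^{\mathrm itx}$.

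## 2 The test statistic

The noise in a kernel residual has a distribution that depends on the nearby design points. With little smoothing, this dependence looks like heteroscedasticity. The following lemma gives residuals whose noise has the same distribution everywhere. Let $k=\lceil\log n\rceil$.

**Lemma 1.** *Let $s>d/4$. There are an integer $a\ge1$ and constants $\gamma\in(0,1/4]$ and $C$, depending only on $(s,d)$, with the following property. For all large $n$ and all $X_1,\ldots,X_n\in R$, there is a family $\mathcal E\subset\{-1,0,1\}^n$ such that:*

*(i) each $u\in\mathcal E$ has $a$ entries equal to $1$ and $a$ entries equal to $-1$;*

*(ii) the supports of two members share at most one index, and each index lies in at most $k$ supports;*

*(iii) the set $\mathcal T$ of indices lying in exactly $k$ supports has size $N\ge n-Cn^{1-\gamma}$;*

*(iv) the design points in a support lie in a cube of side at most $n^{-1/(4d)}$, and $|\sum_lu_lh(X_l)|\le C\|h\|_{(s)}n^{-1/4-\gamma}$ for all $u\in\mathcal E$ and all $h$.*

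The family $\mathcal E$ is chosen from the design alone. Given a preliminary estimator $\hat\theta$, define
$$U_u(\theta)=\sum_{l=1}^n\frac{u_lY_l}{\sigma(X_l;\theta)},\qquad \hat\varepsilon_j=\frac1k\sum_{u\in\mathcal E}u_jU_u(\hat\theta),\quad j\in\mathcal T .$$
Sums over $j$ run over $\mathcal T$ unless limits are shown. For a function $g(x;\theta)$, let $\hat g_j=g(X_j;\hat\theta)$ and $\bar g=N^{-1}\sum_j\hat g_j$. The ecf and the marked ecf are
$$\hat\varphi=\frac1N\sum_j\Phi(\hat\varepsilon_j),\qquad \hat\varphi_g=\frac1N\sum_j(\hat g_j-\bar g)\Phi(\hat\varepsilon_j).$$

A small shift of the residuals moves the ecf along $\mathrm it\hat\varphi(t)$, and a small change in their log-variance moves it along $t\hat\varphi'(t)/2$. We discard the first direction and look for the second. Let $\hat\Pi$ be the projection onto the orthogonal complement of $\mathrm it\hat\varphi$, and let $\hat v=\hat\Pi(t\hat\varphi'/2)$. Let $\hat\Sigma$ be the empirical covariance operator of the $\hat\Pi\Phi(\hat\varepsilon_j)$. Put
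$$\hat\tau^2=\frac1N\sum_j\min(\hat\varepsilon_j^4/k^2,k^2),\qquad \hat\nu=(\hat\tau+k^{-1/4})^{1/2},\qquad \hat f=(\hat\Sigma+\hat\nu)^{-1}\hat v,\qquad \hat I=\langle\hat f,\hat v\rangle .$$

With independent symmetric random signs $\xi_j$, the score in the direction $g$ is
$$\hat S(g)=\hat S_1(g)+\hat I_0\,\bar g\,\sqrt n(Q-1),$$
where
$$\hat S_1(g)=\sqrt n\langle\hat f,\hat\varphi_g\rangle+\hat\nu^{1/2}\|\hat f\|\frac{\sqrt n}{N}\sum_j(\hat g_j-\bar g)\xi_j,$$
$$Q=\frac{N^{-1}\sum_j\hat\varepsilon_j^2}{1+(2a-1)/k},\qquad \hat I_0=\frac{\omega}{\hat\kappa},\qquad \hat\kappa=\frac1N\sum_j(\hat\varepsilon_j^2-1)^2 .$$

Let $\lambda(x;\theta)=\partial\log\sigma^2(x;\theta)/\partial\theta$. Choose directions $g_1,\ldots,g_q$ and set $G=(\lambda^T,g_1,\ldots,g_q)^T$. Let $\hat L$ be the lower triangular Cholesky factor of
$$\hat A=\frac{\hat I}N\sum_j(\hat G_j-\bar G)(\hat G_j-\bar G)^T+\hat I_0\bar G\bar G^T .$$
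Let $V_n$ consist of the last $q$ coordinates of $\hat L^{-1}\hat S(G)$, with $V_n=0$ when this is undefined. The test statistic is
$$T_n=\|V_n\|^2 .$$

**Remark 2.** Several ingredients are borrowed. The pigeonhole step behind Lemma 1 is the classical one for Tarry's problem (Wright, 1935), and the pattern in (ii) is that of orthogonal parity checks (Massey, 1963). Efficiency of ecf methods goes back to Feuerverger and McDunnough (1981). Carrasco and Florens (2000) regularize the covariance operator of a continuum of moments. The elimination of $\theta$ follows Neyman (1959), and the rounding in B.2 below is Le Cam's device.

## 3 Main results

Let $\theta_0$ be the true parameter under $H_0$. When their arguments are omitted, functions are evaluated at $X$ and $\theta_0$.

**Assumption A:**

- **A.1** $\|m/\sigma(\cdot;\theta_0)\|_{(s)}\le C$ for the value $s>d/4$ used in Lemma 1. The function $m$ may depend on $n$.
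- **A.2** If the scale is fixed, then $0<\kappa<\infty$.

**Assumption B:**

- **B.1** There is a ball $\Theta_0\subset\Theta$ centred at $\theta_0$ such that, on $R\times\Theta_0$, $\log\sigma^2(x;\theta)$ and its first two $\theta$-derivatives exist and are bounded. On this set the $g_i$ are bounded and Lipschitz in $\theta$, uniformly in $x$.
- **B.2** $\hat\theta$ takes values in $n^{-1/2}\mathbb Z^p$, and $\hat b=\sqrt n(\hat\theta-\theta_0)=O_P(1)$.
- **B.3** $\mathrm{Cov}(G)+\omega E(G)E(G)^T$ is non-singular.

With a free scale, nothing is assumed about the errors beyond model (1). In the setting of PJ, their least squares estimator satisfies B.2 after rounding. Theorem 6 supplies an estimator in general.

### 3.1 Asymptotic null distribution

Under $H_0$ the residuals estimate $\varepsilon_{0j}=\sqrt c\,\varepsilon_j$. Let $\varphi$ be the characteristic function of $\varepsilon_{0j}$, let $\Pi$ be the projection onto the orthogonal complement of $\mathrm it\varphi$, and put
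$$v=\Pi(t\varphi'/2),\qquad \tau_k^2=E\min(\varepsilon_{01}^4/k^2,k^2).$$
The minimum is at most $\varepsilon_{01}^2$, so $\tau_k\to0$ by dominated convergence.

**Theorem 3.** *Assume A.1, B.1 and B.2, and let $g$ satisfy the conditions placed on the $g_i$ in B.1. Under $H_0$,*
$$\sqrt n\,\hat\Pi\hat\varphi_g=\frac1{\sqrt n}\sum_{j=1}^n\{g(X_j)-Eg\}\,\Pi\{\Phi(\varepsilon_{0j})-\varphi\}-\mathrm{Cov}(g,\hat b^T\lambda)\,v+R_n, \tag{2}$$
*with $\|R_n\|=O_P(\tau_k+k^{-1/2})$. The covariance is taken over $X$, with $\hat b$ held fixed.*

**Theorem 4.** *Under Assumptions A and B and $H_0$, $V_n\xrightarrow{\mathcal L}N(0,\mathrm{Id}_q)$ and $T_n\xrightarrow{\mathcal L}\chi^2_q$.*

**Remark 5.** The limit contains no unknown quantity and does not degenerate under homoscedasticity. Since $m$ may vary with $n$, the convergence is uniform over the ball in A.1 whenever B.2 is.

### 3.2 Consistency

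A single criterion gives both a preliminary estimator and power against fixed alternatives. Let $\phi(x)$ be the function $y\mapsto e^{\mathrm iy^Tx}$, as an element of $L_2$ of the standard normal law on $\mathbb R^d$. Define
$$M_n(\theta)=\frac1{Nk}\sum_j\sum_{u\in\mathcal E:\,u_j\ne0}\Big(\{\phi(X_j)-\bar\phi\}e^{-U_u^2(\theta)},\ \ \omega\Big\{\frac{U_u^2(\theta)}{2a}-1\Big\}\Big),$$
and let $\tilde\theta$ minimize $\|M_n(\theta)\|$ over $\Theta$.

**Assumption C:**

- **C.1** $\Theta$ is compact and convex, each $\sigma(\cdot;\theta)$ is continuous, and the bounds on $\log\sigma^2$ in B.1 hold on $R\times\Theta$.
- **C.2** For $\theta\ne\theta_0$, the ratio $\sigma(X;\theta)/\sigma(X;\theta_0)$ is not a.s. constant (free scale), or not a.s. equal to 1 (fixed scale).

**Theorem 6.** *(i) Assume A, B.1, B.3 and C. Under $H_0$, both $\tilde\theta-\theta_0$ and $\|M_n(\tilde\theta)\|$ are $O_P(n^{-1/2})$.*

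*(ii) Assume A.2 and C.1. Let $m$ and $\sigma>0$ be fixed continuous functions, and suppose that no pair $(c,\theta)$ allowed by $H_0$ satisfies $\sigma^2(X)=c\,\sigma^2(X;\theta)$ a.s. Then $\|M_n(\tilde\theta)\|$ converges in probability to a positive number.*

Rounding $\tilde\theta$ to the grid therefore gives B.2. Suppose we also reject whenever $\|M_n(\tilde\theta)\|>n^{-1/4}$, in the manner of Fan et al. (2015). The test then becomes consistent against every alternative in (ii), and its asymptotic level and local power do not change.

### 3.3 Local power

For a bounded measurable function $\rho$, consider
$$H_{1,n}:\ \log\sigma^2(x)=\log\{c\,\sigma^2(x;\theta_0)\}+n^{-1/2}\rho(x)+O(n^{-1}),\quad\text{uniformly in }x .$$
The alternatives $\sigma^2(\cdot;\theta_0)+n^{-1/2}r$ of PJ have $\rho=r/\sigma^2(\cdot;\theta_0)$.

Ruckdeschel and Rieder (2010) define the Fisher information of scale of an arbitrary random variable $U$ by
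$$\mathcal J(U)=\sup_\psi\frac{\{EU\psi'(U)\}^2}{E\psi^2(U)},$$
where $\psi$ ranges over $C^1$ functions with compactly supported derivative, and $0/0=0$. We use their Theorem 2.2 and Proposition 3.1, which state the following. The quantity $\mathcal J(U)$ is finite exactly when the law of $U$ restricted to $\mathbb R\setminus\{0\}$ has a density $p_U$, the function $xp_U(x)$ is absolutely continuous, and $\int(1+xp_U'/p_U)^2p_U<\infty$. In that case $\mathcal J(U)$ equals this integral, and the scale family of $U$ is differentiable in quadratic mean with information $\mathcal J(U)$ at scale 1.

Since the mean is unknown, the relevant quantity here is
$$I=\tfrac14\inf_{z\in\mathbb R}\mathcal J(\varepsilon-z).$$
Lemma 13 shows that $I>0$ and $I\ge1/\kappa$. Let $I_0=1/\kappa$ for a fixed scale and $I_0=0$ for a free scale. With $\infty\cdot0=0$, define
$$\Lambda^2=\inf_{b\in\mathbb R^p}\Big[I\,\mathrm{Var}(\rho-b^T\lambda)+I_0\{E(\rho-b^T\lambda)\}^2\Big]. \tag{3}$$

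**Theorem 7.** *Let $H_{1,n}$ hold.*

*(i) Theorem 3 remains true with $\mathrm{Cov}(g,\rho)v$ added to the right side of (2). Theorem 6(i) remains true as stated.*

*(ii) Assume A and B. There are numbers $0<I_n\le I$, with $I_n\to I$, for which the following holds. Orthonormalize the coordinates of $G$, in order, for the form*
$$[g,h]_n=I_n\mathrm{Cov}(g,h)+I_0\,Eg\,Eh .$$
*Call the last $q$ resulting functions $g^\circ_{n,i}$, and put $\mu_{n,i}=[g^\circ_{n,i},\rho]_n$. Then*
$$V_n=\zeta_n+\mu_n+o_P(1+\|\mu_n\|),\qquad \zeta_n\xrightarrow{\mathcal L}N(0,\mathrm{Id}_q).$$

**Corollary 8.** *Assume A, B and $H_{1,n}$. If $\rho$ is a linear combination of the coordinates of $G$, then $T_n\xrightarrow{\mathcal L}\chi_q^2(\Lambda^2)$. If $q=1$ and $g_1=\rho$, then $V_n\xrightarrow{\mathcal L}Z+\Lambda$. When $\Lambda=\infty$, these statements mean divergence to $+\infty$ in probability.*

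All directions can also be covered at once. Take a sequence $g_1,g_2,\ldots$ that, together with 1 and $\lambda$, spans a dense subspace of $L_2(P_X)$. For a fixed scale, let the constants lie in the span of $\lambda$ and $g_1$. Write $T_n^{(q)}$ for the statistic based on the first $q$ directions, and put
$$T_n^*=\sum_{q\ge1}2^{-q}\frac{T_n^{(q)}}{q+T_n^{(q)}} .$$

**Corollary 9.** *Assume A, and B for every $q$. The null limit of $T_n^*$ is obtained by replacing $T_n^{(q)}$ with $Z_1^2+\cdots+Z_q^2$. If $t_\alpha$ is its upper $\alpha$-quantile, $0<\alpha<1$, then $\liminf P(T_n^*>t_\alpha)>\alpha$ under every $H_{1,n}$ with $\Lambda>0$.*

For a direct comparison with PJ, let the scale be fixed and put
$$D=1-\sigma^4(\cdot;\theta_0)\,E(\lambda)^T\big[E\{\sigma^4(X;\theta_0)\lambda\lambda^T\}\big]^{-1}\lambda .$$
Their local limit theorem shows that their test behaves like a two-sided test based on one $N\{E(\rho D),\,\kappa E(D^2)\}$ observation. Let $\hat D$ be the plug-in estimate of $D$, and let $\bar D$ be its average over $\mathcal T$.

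**Corollary 10.** *Under A, B and $H_{1,n}$, with a fixed scale,*
$$\frac{\hat S_1(\hat D)}{\hat I}+\bar D\sqrt n(Q-1)\ \xrightarrow{\mathcal L}\ N\Big\{E(\rho D),\ \kappa E(D^2)-\Big(\kappa-\frac1I\Big)\mathrm{Var}(D)\Big\}.$$

The drift equals that of PJ for every $\rho$, and the variance is never larger. Suppose that $1/\kappa<I<\infty$ and $\mathrm{Var}(D)>0$. Then this one statistic, after studentization, has strictly greater asymptotic power against every local alternative that their test detects.

## 4 Optimality of the test

Let $F$ be the law of $\varepsilon$. A *local null sequence* is a sequence of models (1), with the same law of $X$, in which:

- the regression function satisfies A.1;
- the variance is $c\,e^{b_0/\sqrt n}\sigma^2(\cdot;\theta_0+b/\sqrt n)$, with $b_0=0$ for a fixed scale;
- the error is the standardized version of a variable with law $(1+n^{-1/2}\pi)\,dF$, where $\pi$ is bounded and continuous and $E\pi(\varepsilon)=0$.

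All these models satisfy $H_0$.

**Theorem 11.** *Assume A, B.1, B.3 and C, and let $\hat\theta$ be the rounded version of $\tilde\theta$. Suppose that the functions $\sigma(\cdot;\theta)$, $\theta\in\Theta_0$, and the functions $\sigma$ in $H_{1,n}$ are bounded in $\|\cdot\|_{(s)}$.*

*(i) Under every local null sequence, $V_n\xrightarrow{\mathcal L}N(0,\mathrm{Id}_q)$.*

*(ii) Let $I<\infty$. Any sequence of tests with asymptotic level at most $\alpha$ under every local null sequence satisfies, under $H_{1,n}$,*
$$\limsup P(\text{reject})\le P(Z+\Lambda>z_\alpha).$$
*This bound also holds for a fixed scale and $\kappa=\infty$, with $I_0=0$.*

By Corollary 8, the test that takes $g_1=\rho$ and rejects when $V_n>z_\alpha$ attains the bound. For a fixed scale and $\kappa=\infty$, the free-scale version attains it, under the assumptions for that version. If $I=\infty$ and $\rho$ is not in the span of 1 and $\lambda$, the power tends to one, which is again optimal.

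The last result shows that the smoothness threshold is sharp. Its proof adapts the random-mean argument of Wang et al. (2008).

**Theorem 12.** *Let $X$ be uniform on $R$, let $\varepsilon$ be normal, and let $0<s<d/4$. Suppose that a sequence of tests has asymptotic level at most $\alpha$ when $\sigma=\sigma(\cdot;\theta_0)$, uniformly over $\|m/\sigma\|_{(s)}\le1$. Then, for every infinitely differentiable $\rho>0$, its asymptotic power against $m=0$, $\sigma^2=\sigma^2(\cdot;\theta_0)(1+n^{-1/2}\rho)$ is at most $\alpha$.*

## 5 Numerical results

Let the scale be free. Consider a statistic that is linear in the squared errors, with weights orthogonal to 1 and $\lambda$. By the Cauchy–Schwarz inequality, its squared standardized drift is at most $\min_b\mathrm{Var}(\rho-b^T\lambda)/\kappa$. By (3), the Pitman efficiency of our test relative to the best such statistic is $I\kappa$.

Table 1 gives exact values, computed from the integral formula for $\mathcal J$. For symmetric laws, $z\mapsto\mathcal J(\varepsilon-z)$ is convex and even, so its minimum is at 0. For the centred exponential law it is finite only at $z=-1$.

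*Table 1. Efficiency relative to tests based on squared errors.*

| Error law (standardized) | $\kappa$ | $I$ | $I\kappa$ |
|---|---|---|---|
| Normal | 2 | 1/2 | 1 |
| Laplace | 5 | 1/4 | 1.25 |
| Zero or normal, each with probability 1/2 (used by PJ) | 5 | 1/4 | 1.25 |
| Centred exponential | 8 | 1/4 | 2 |
| Student $t_5$ | 8 | 5/16 | 2.5 |
| Student $t_3$ | $\infty$ | 1/4 | $\infty$ |
| Uniform | 4/5 | $\infty$ | $\infty$ |

## 6 Discussion and extensions

The results are asymptotic and are not uniform in the error law. No finite-sample study has been made. For $d\le3$ one can take $s\le1$ and $a=1$, so that $U_u$ is a difference between neighbouring observations. For larger $d$, the family $\mathcal E$ can be found in time polynomial in $n$, but the value of $a$ given by the proof is too large for practical use.

The signs $\xi_j$ serve only to make the null limit exact when $I=\infty$. If $I<\infty$, their coefficient tends to zero by Lemma 13, and they can be omitted.

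Independence of the errors from the design is used throughout, so autoregressions are not covered. The boundary $s=d/4$ is not treated. We also make no optimality claim when $I=\infty$ and $\rho$ lies in the span of 1 and $\lambda$.

## A Proofs

### A.1 Proof of the result in Section 2

**Proof of Lemma 1.** Choose $\gamma\in(0,1/4]$ with $s(1-3\gamma)/d\ge1/4+\gamma$. Let $P(x)\in[0,1]^M$ list the non-constant monomials of degree less than $s$. Take an integer $a_0>M/\gamma$, and put $a=a_0!$ and $n_0=\lceil n^\gamma\rceil$.

Consider any $n_0$ indices. The sums of $P(X_l)$ over their subsets of size $a_0$ lie in $[0,a_0]^M$, which is covered by $(a_0n)^M$ cubes of side $1/n$. For large $n$ we have $\binom{n_0}{a_0}>(a_0n)^M$, so two sums lie in one cube. Removing common indices leaves two disjoint sets of equal size $a'\in\{1,\ldots,a_0\}$ whose sums differ by at most $1/n$ in each coordinate.

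Now take any $a_0an_0$ indices and apply this to $a_0a$ disjoint groups of size $n_0$. Some value $a'$ occurs at least $a$ times. Joining $a/a'$ of the corresponding pairs gives a vector $u$, supported on the given indices, that satisfies (i) and
$$\Big\|\sum_lu_lP(X_l)\Big\|_\infty\le a/n. \tag{4}$$

Partition $R$ into $J^d$ equal cubes, where $J=\lceil n^{(1-3\gamma)/d}\rceil$. Call $u$ admissible if it satisfies (i) and (4) and its design points lie in one of these cubes. On such a cube, $h$ is within $C\|h\|_{(s)}J^{-s}$ of a Taylor polynomial whose coefficients are at most $C\|h\|_{(s)}$. Hence every admissible vector satisfies (iv).

Add admissible vectors in lexicographic order, as long as (ii) is preserved, to obtain a maximal family $\mathcal E$. Each index shares a support with fewer than $2ak$ others. Suppose a cube contained $2ak\cdot a_0an_0$ indices outside $\mathcal T$. Greedy selection would give $a_0an_0$ of them, no two in a common support. These would carry an admissible vector that could be added to $\mathcal E$, contradicting maximality. Thus $n-N\le CJ^dkn_0\le Cn^{1-\gamma}$. $\Box$

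### A.2 Proofs of the results in Section 3

We work under $H_{1,n}$, which contains $H_0$ as the case $\rho=0$. Until the proof of Theorem 6, we write $\varepsilon_j$ for $\varepsilon_{0j}$. This does not change $I$, and unit variance is needed only when $c=1$.

By B.2, with probability arbitrarily close to one, $\hat\theta$ belongs to a deterministic set of boundedly many points within $O(n^{-1/2})$ of $\theta_0$. It therefore suffices to bound each remainder when $\hat\theta$ is replaced by $\theta_n=\theta_0+b_n/\sqrt n$, for an arbitrary bounded deterministic sequence $b_n$. Put $\rho_n=\rho-b_n^T\lambda$, and denote the corresponding residuals by $e_j$. Moments of sample quantities are conditional on the design unless stated otherwise.

Let $K=(2a-1)k$. By Lemma 1, A.1 and B.1,
$$e_j=\varsigma_j\varepsilon_j+\eta_j+\beta_j,\qquad \eta_j=\sum_{l\ne j}W_{jl}\varsigma_l\varepsilon_l, \tag{5}$$
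where $\varsigma_j$, $\beta_j$ and $W$ are functions of the design and, uniformly in $j$,
$$\varsigma_j=1+\frac{\rho_n(X_j)}{2\sqrt n}+O(n^{-1}),\qquad \beta_j=O(n^{-1/4-\gamma}).$$
Each row of $W$ has exactly $(a-1)k$ entries $1/k$ and $ak$ entries $-1/k$, the others being zero. Each column has at most $K$ non-zero entries. In particular,
$$E(e_j-\varepsilon_j)^2\le C/k. \tag{6}$$

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate) in the following form. If $\Delta$ is a square integrable $\mathcal H$-valued function of $\varepsilon_1,\ldots,\varepsilon_n$, and $\Delta_l$ is its value when $\varepsilon_l$ is set to 0, then
$$E\|\Delta-E\Delta\|^2\le\sum_{l=1}^nE\|\Delta-\Delta_l\|^2. \tag{7}$$
Since $\int t^4w<\infty$, both $\Phi$ and $\Phi'(x)=\mathrm it\Phi(x)$ are bounded and Lipschitz.

**Proof of Theorem 3 and of its extension in Theorem 7(i).** Let $h_j=(n/N)(\hat g_j-\bar g)$. These weights are bounded and sum to zero. Put
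$$B_n=\sqrt n\,\hat\varphi_g=n^{-1/2}\sum_jh_j\Phi(e_j).$$

*Step 1: the mean.* The variables $e_j^0=\varepsilon_j+\sum_lW_{jl}\varepsilon_l$ all have the characteristic function
$$\varphi_k(t)=\varphi(t)\,\varphi(t/k)^{(a-1)k}\,\varphi(-t/k)^{ak}.$$
Moreover,
$$e_j-e_j^0=\beta_j+(\varsigma_j-1)\varepsilon_j+\sum_lW_{jl}(\varsigma_l-1)\varepsilon_l .$$
This difference has second moment $O(n^{-1/2-2\gamma})$, and its last term has second moment $O\{(nk)^{-1}\}$. Also $E\varepsilon_j\Phi'(e_j^0)=t\varphi'+O(k^{-1/2})$. Taylor expansion at $e_j^0$ gives, in norm and uniformly in $j$,
$$E\Phi(e_j)=\varphi_k+\beta_j\,\mathrm it\varphi_k+\frac{\rho_n(X_j)}{2\sqrt n}\,t\varphi'+O\{(nk)^{-1/2}\}.$$
The first term cancels in the weighted sum. With $C_n=n^{-1}\sum_jh_j\rho_n(X_j)$, we obtain
$$EB_n=\Big(n^{-1/2}\sum_jh_j\beta_j\Big)\mathrm it\varphi_k+C_n\,\frac{t\varphi'}2+O(k^{-1/2}). \tag{8}$$

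*Step 2: the projection.* Setting $\varepsilon_l=0$ changes the vector of residuals by at most $C|\varepsilon_l|$ in $\ell_1$-norm. By (7), $B_n-EB_n=O_P(1)$, so (8) gives $\|B_n\|=O_P(n^{1/4-\gamma})$.

In the same way, $\mathrm it\hat\varphi=N^{-1}\sum_j\Phi'(e_j)$ is within $O_P(n^{-1/2})$ of its mean. That mean is within $O(n^{-1/4-\gamma})$ of $\mathrm it\varphi_k$, which is within $O(k^{-1/2})$ of $\mathrm it\varphi\ne0$. Let $\Pi_k$ project onto the orthogonal complement of $\mathrm it\varphi_k$. In operator norm,
$$\|\hat\Pi-\Pi_k\|=O_P(n^{-1/4-\gamma}),\qquad \|\Pi_k-\Pi\|=O(k^{-1/2}).$$
Hence $(\hat\Pi-\Pi_k)B_n=O_P(n^{-2\gamma})$. Since $\Pi_k$ annihilates the first term of (8),
$$\hat\Pi B_n=\Pi(B_n-EB_n)+C_nv+O_P(k^{-1/2}). \tag{9}$$

*Step 3: the fluctuations.* Let $\Psi=\Pi\Phi$, so that $E\Psi'(\varepsilon)=0$. Put $\Delta=\sum_jh_j\{\Psi(e_j)-\Psi(\varepsilon_j)\}$ and fix $l$. If $l\in\mathcal T$, the term $j=l$ of $\Delta-\Delta_l$ has norm at most $C(|e_l-\varepsilon_l|+|\eta_l+\beta_l|)$. Its second moment is $O(1/k)$.

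The remaining terms come from the at most $K$ indices $j$ with $W_{jl}\ne0$. They are
$$h_j\{\Psi(\varepsilon_j+r_j+y_j)-\Psi(\varepsilon_j+r_j)\},\qquad y_j=W_{jl}\varsigma_l\varepsilon_l,\quad r_j=e_j-\varepsilon_j-y_j .$$
Here $r_j$ is independent of $\varepsilon_l$ and $Er_j^2\le C/k$. Because $\Psi'$ is Lipschitz, replacing every $r_j$ by 0 changes the sum of these terms by at most $Ck^{-1}|\varepsilon_l|\sum|r_j|$. This has second moment $O(1/k)$.

Given $\varepsilon_l$, the resulting terms $h_j\{\Psi(\varepsilon_j+y_j)-\Psi(\varepsilon_j)\}$ are independent. Their conditional variances add up to at most $C\varepsilon_l^2/k$. Since $\Psi$ is bounded and $E\Psi'(\varepsilon)=0$, each conditional mean has norm at most $C\min(y_j^2,1)$. These norms add up to at most $C\min(\varepsilon_l^2/k,k)$.

Altogether, $E\|\Delta-\Delta_l\|^2\le C(\tau_k^2+1/k)$. By (7),
$$\Pi(B_n-EB_n)=n^{-1/2}\sum_jh_j\Pi\{\Phi(\varepsilon_j)-\varphi\}+O_P(\tau_k+k^{-1/2}). \tag{10}$$

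*Step 4: the weights.* Put $h_j=0$ outside $\mathcal T$. By Lemma 1(iii) and B.1,
$$\frac1n\sum_{j=1}^n\{h_j-g(X_j)+Eg\}^2=O_P(n^{-\gamma}). \tag{11}$$
So $h_j$ can be replaced by $g(X_j)-Eg$, $1\le j\le n$, in (10), at a cost $O_P(n^{-\gamma/2})$. Likewise $C_n=\mathrm{Cov}(g,\rho_n)+O_P(n^{-\gamma/2})$. Substituting in (9) completes the proof. $\Box$

Let $\Sigma$ be the covariance operator of $\Pi\Phi(\varepsilon)$. For $\nu>0$, put $f_\nu=(\Sigma+\nu)^{-1}v$ and $I(\nu)=\langle f_\nu,v\rangle$.

**Lemma 13.** *We have $0<I(\nu)\uparrow I$ as $\nu\downarrow0$, and $I(\nu)+\nu\|f_\nu\|^2\le I$. The infimum defining $I$ is attained, and $I\ge1/\kappa$.*

**Proof.** If $v=0$, then $\varphi'=\mathrm iz\varphi$ for a real $z$, and $\varepsilon$ would be degenerate. Hence $I(\nu)>0$. Let
$$I^*=\sup_{f\in\Pi\mathcal H}\{2\langle f,v\rangle-\langle f,\Sigma f\rangle\}.$$
Subtracting $\nu\|f\|^2$ inside the braces gives a maximum equal to $I(\nu)$, attained at $f_\nu$. Therefore $I(\nu)\uparrow I^*$ and $I(\nu)+\nu\|f_\nu\|^2\le I^*$. We show that $I^*=I$.

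Since $E|\varepsilon|<\infty$, a smooth cut-off shows that the supremum defining $\mathcal J(\varepsilon-z)$ may be taken over $C_b^1$, the bounded $C^1$ functions with bounded derivative. For $f\in\Pi\mathcal H$, the function $\psi_f(x)=\langle f,\Phi(x)-\varphi\rangle$ belongs to $C_b^1$. For every $z$ it satisfies
$$E\psi_f^2(\varepsilon)=\langle f,\Sigma f\rangle,\qquad E(\varepsilon-z)\psi_f'(\varepsilon)=2\langle f,v\rangle .$$
It follows that $I^*\le\mathcal J(\varepsilon-z)/4$, and so $I^*\le I$.

Suppose now that $I^*<\infty$. Then $\langle f,v\rangle^2\le I^*E\psi_f^2(\varepsilon)$ on $\Pi\mathcal H$. By the Riesz theorem there is a centred variable $\ell(\varepsilon)$, with $E\ell^2\le I^*$, such that $\langle f,v\rangle=E\ell\psi_f$ for all such $f$. Consequently $t\varphi'-2E\ell(\varepsilon)\Phi(\varepsilon)=z\,\mathrm it\varphi$ for some real $z$. By continuity and $w>0$, this holds at every $t$. In other words,
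$$E(\varepsilon-z)\psi'(\varepsilon)=2E\ell(\varepsilon)\psi(\varepsilon) \tag{12}$$
for all $\psi(x)=e^{\mathrm itx}$. Fourier inversion extends (12) to smooth compactly supported functions. Mollification and cut-off then extend it to $C_b^1$. Hence $\mathcal J(\varepsilon-z)\le4I^*$, which proves that $I=I^*$ and that the infimum is attained.

For the last claim we may take $c=1$ and assume $I,\kappa<\infty$. Insert $\psi(x)=M\arctan(x^2/M)$ in (12) and let $M\to\infty$. This gives $1=E\ell(\varepsilon)(\varepsilon^2-1)\le\sqrt{I\kappa}$. $\Box$

**Proof of Theorems 4 and 7(ii).** Put $\nu_n=(\tau_k+k^{-1/4})^{1/2}$, $f_n=f_{\nu_n}$ and $I_n=I(\nu_n)$. Then $\nu_n\to0$, $k^{-1/2}\le\nu_n^4$, and $\|f_n\|+I_n\le C/\nu_n\le Ck^{1/8}$. By Lemma 13, $I_n\to I$.

*Step 1: the estimated score.* We have $t\hat\varphi'=N^{-1}\sum_je_j\Phi'(e_j)$ and
$$\|e_j\Phi'(e_j)-\varepsilon_j\Phi'(\varepsilon_j)\|\le C(1+|\varepsilon_j|)\,|e_j-\varepsilon_j| .$$
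Together with (6), the bound on $\hat\Pi-\Pi$ and Chebyshev's inequality, this gives $\|\hat v-v\|=O_P(k^{-1/2})$. Since $\Phi$ is bounded and Lipschitz, the same argument gives $\|\hat\Sigma-\Sigma\|=O_P(k^{-1/2})$.

The map $x\mapsto\min(x^2/k,k)$ is 2-Lipschitz. By (6), $\hat\tau$ is therefore within $O_P(k^{-1/2})$ of its analogue computed from the $\varepsilon_j$. The square of that analogue has mean $\tau_k^2$ and variance at most $k^4/N$. Thus $\hat\tau-\tau_k=O_P(k^{-1/2})$ and $\hat\nu-\nu_n=O_P(\nu_n^3)$. It follows that
$$\hat f-f_n=(\hat\Sigma+\hat\nu)^{-1}\{\hat v-v-(\hat\Sigma-\Sigma+\hat\nu-\nu_n)f_n\}=O_P(\nu_n).$$
In particular, $\hat I-I_n$ and $\hat\nu^{1/2}\|\hat f\|-\nu_n^{1/2}\|f_n\|$ are $o_P(1)$.

Now $\hat\Pi\hat f=\hat f$ and $\|\hat f\|\,\|R_n\|=O_P(\nu_n)$, and the leading terms in (2) are $O_P(1)$. Using the expansion just proved, and (11) for the term containing the signs, we get
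$$\hat S_1(g)=\frac1{\sqrt n}\sum_{j=1}^n\{g(X_j)-Eg\}\psi_{nj}+I_n\mathrm{Cov}(g,\rho_n)+o_P(1), \tag{13}$$
where $\psi_{nj}=\psi_{f_n}(\varepsilon_j)+\nu_n^{1/2}\|f_n\|\xi_j$. These variables are centred and bounded by $Ck^{1/8}$. Their variance is $\langle f_n,(\Sigma+\nu_n)f_n\rangle=I_n$.

*Step 2: the second moment, for a fixed scale.* By (5), uniformly in $j$,
$$Ee_j^2=1+(2a-1)/k+n^{-1/2}\rho_n(X_j)+o(n^{-1/2}).$$
Write $e_j=\varepsilon_j+\sum_l\tilde W_{jl}\varepsilon_l+\beta_j$. The matrix $\tilde W$ has bounded absolute row and column sums, hence bounded operator norm. Its squared Frobenius norm is $O(n/k)$. So $\sum_j(e_j^2-\varepsilon_j^2)$ is the sum of a constant, a linear form in the errors with variance $O(\sum_j\beta_j^2)$, and a quadratic form with squared Frobenius norm $O(n/k)$. By A.2 its variance is $o(n)$. Hence
$$\sqrt n(Q-1)=\frac1{\sqrt n}\sum_{j=1}^n(\varepsilon_j^2-1)+E\rho_n+o_P(1). \tag{14}$$
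Also $\max_jE(e_j-\varepsilon_j)^4\to0$, so $\hat\kappa\xrightarrow{P}\kappa$.

*Step 3: the limit.* Return to the random $\hat\theta$. By (13) and (14),
$$\hat S(G)=S_n(G)+[G,\rho-\hat b^T\lambda]_n+o_P(1),$$
where
$$S_n(g)=\frac1{\sqrt n}\sum_{j=1}^n\big[\{g(X_j)-Eg\}\psi_{nj}+I_0\,Eg\,(\varepsilon_j^2-1)\big].$$
Unconditionally, the summands are i.i.d. and centred, and $S_n(G)$ has covariance matrix $A_n=[G,G^T]_n$. By B.3, its eigenvalues are bounded away from zero. The summands are bounded by $C(k^{1/8}+\omega\varepsilon_j^2)$, so Lindeberg's condition holds. If $L_n$ is the Cholesky factor of $A_n$, then $L_n^{-1}S_n(G)\xrightarrow{\mathcal L}N(0,\mathrm{Id})$.

The empirical moments of $G$ have error $O_P(n^{-\gamma})$, so $\hat A-A_n=o_P(1)$. The matrix $L_n^{-1}\hat L$ is the Cholesky factor of $L_n^{-1}\hat AL_n^{-T}$, and therefore tends in probability to the identity.

Let $b_n^*$ minimize $[\rho-b^T\lambda,\rho-b^T\lambda]_n$, and put $\rho_n^\perp=\rho-b_n^{*T}\lambda$. We claim that $b_n^*$ is bounded. Comparison with $b=0$ shows that $\mathrm{Var}(\rho_n^\perp)$ is bounded, which suffices if $\mathrm{Cov}(\lambda)$ is non-singular. Otherwise, B.3 implies that $\omega=1$ and that the span of $\lambda$ contains the constants. Then $E\rho_n^\perp=0$, and the non-singularity of $E\lambda\lambda^T$ proves the claim. Consequently,
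$$\hat S(G)=S_n(G)+[G,\rho_n^\perp]_n+\hat A\binom{b_n^*-\hat b}{0}+o_P(1).$$

Multiply by $\hat L^{-1}$. The third term does not contribute to the last $q$ coordinates, because $\hat L^T$ is upper triangular. The vector $L_n^{-1}G$ is the orthonormalization of $G$, so $L_n^{-1}[G,\rho_n^\perp]_n=(0^T,\mu_n^T)^T$. This proves Theorem 7(ii), with $\zeta_{n,i}=S_n(g^\circ_{n,i})$. Theorem 4 is the case $\rho=0$. $\Box$

**Proof of Theorem 6 and of its extension in Theorem 7(i).** From here on $\varepsilon$ has unit variance. Let $\sigma_*^2$ be $c\,\sigma^2(\cdot;\theta_0)$ under $H_{1,n}$, and the true variance under a fixed alternative. Put
$$t(x;\theta)=\log\{\sigma_*^2(x)/\sigma^2(x;\theta)\},\qquad \Gamma(t)=E\exp(-e^tS^2),\qquad S=\sum_{l=1}^a(\varepsilon_l-\varepsilon_{a+l}).$$
The variable $S$ is symmetric and non-degenerate, and $\Gamma$ is smooth with $\Gamma'<0$.

In both cases the regression functions are bounded and equicontinuous. By Lemma 1(i) and (iv), $U_u(\theta)-e^{t(X_j;\theta)/2}\sum_lu_l\varepsilon_l$ tends to zero in $L_2$, uniformly over $u$ and $j$ with $u_j\ne0$. There are $O(nk)$ vectors $u$. Each has weight $O\{(nk)^{-1}\}$ in $M_n$, and each support meets at most $2ak$ supports. The conditional variance of $M_n(\theta)$ is thus $O(1/n)$. Therefore
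$$M_n(\theta)\xrightarrow{P}M(\theta)=\Big(E\big[\{\phi(X)-E\phi\}\,\Gamma\{t(X;\theta)\}\big],\ \ \omega\{Ee^{t(X;\theta)}-1\}\Big).$$

The first two derivatives of $M_n$ are bounded on $\Theta$ by $Cn^{-1}\sum_{l=1}^n(1+Y_l^2)=O_P(1)$, so the convergence is uniform. By uniqueness of Fourier transforms, $M(\theta)=0$ exactly when $t(X;\theta)$ is a.s. constant, the constant being 0 if $\omega=1$. Compactness now gives (ii). Under $H_{1,n}$, compactness and C.2 give $\tilde\theta\xrightarrow{P}\theta_0$.

Under $H_{1,n}$, $U_u(\theta_0)$ is the sum of $\sqrt c\sum_lu_l\varepsilon_l$, a non-random term of order $n^{-1/4}$, and a term of $L_2$-norm $O(n^{-1/2})$. By the symmetry of $S$, the non-random term has no first-order effect on the mean of a smooth even function. Hence
$$Ee^{-U_u^2(\theta_0)}=\Gamma(\log c)+O(n^{-1/2}),\qquad EU_u^2(\theta_0)=2ac+O(n^{-1/2}).$$
The marks $\phi(X_j)-\bar\phi$ sum to zero, so $\|M_n(\tilde\theta)\|\le\|M_n(\theta_0)\|=O_P(n^{-1/2})$.

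Difference quotients and the bound on second derivatives show that the derivative of $M_n$ at $\theta_0$ converges in probability to that of $M$. The latter is the map
$$b\mapsto-\Big(\Gamma'(\log c)\,E[\{\phi(X)-E\phi\}\,b^T\lambda],\ \ \omega E(b^T\lambda)\Big),$$
which is injective by B.3. For some $\delta>0$ we thus have
$$\{\delta-o_P(1)\}\|\tilde\theta-\theta_0\|\le\|M_n(\tilde\theta)-M_n(\theta_0)\|=O_P(n^{-1/2}).\qquad\Box$$

**Proof of Corollary 8.** Let $\Lambda_n^2=[\rho_n^\perp,\rho_n^\perp]_n$. Since $I_n\le I$, we have $\Lambda_n\le\Lambda$. Taking convergent subsequences of the bounded sequence $b_n^*$ gives $\liminf\Lambda_n\ge\Lambda$. Hence $\Lambda_n\to\Lambda$. If $\rho$ lies in the span of $G$, then $\|\mu_n\|=\Lambda_n$. If $q=1$ and $g_1=\rho$, then $\mu_n=\Lambda_n$. Apply Theorem 7(ii). $\Box$

**Proof of Corollary 9.** For $y\in[0,\infty]^{\mathbb N}$, let $\Upsilon(y)$ be the series defining $T_n^*$, with $y_1+\cdots+y_q$ in place of $T_n^{(q)}$ and $\infty/\infty=1$. The series converges uniformly, so $\Upsilon$ is continuous for the product topology. On sequences with finite entries it is strictly increasing in each coordinate.

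Along a subsequence on which each $\mu_{n,i}$ tends to some $\mu_i\in[-\infty,\infty]$, Theorem 7 gives
$$T_n^*\xrightarrow{\mathcal L}\Upsilon\big((Z_1+\mu_1)^2,(Z_2+\mu_2)^2,\ldots\big).$$
This yields the null limit, which has a continuous distribution on $(0,1)$.

Let $\delta_q$ be the least variance of $\rho$ minus a linear combination of $\lambda,g_1,\ldots,g_q$. Then $\delta_q\to0$, and $\sum_{i\le q}\mu_{n,i}^2=\Lambda_n^2-I_n\delta_q$ for $q\ge1$. If $\delta_0>0$, this is at least $I_n(\delta_0-\delta_q)$. If $\delta_0=0$, it tends to $\Lambda^2>0$. In either case some $\mu_i$ is non-zero.

For $\mu\ne0$, the variable $(Z+\mu)^2$ exceeds each positive number with greater probability than $Z^2$ does. We may therefore set the other shifts to zero. It remains to check that, with positive probability, $y_i\mapsto\Upsilon(y)$ crosses $t_\alpha$ when $y_l=Z_l^2$ for $l\ne i$. The constant sequence with entries $t_\alpha/(1-t_\alpha)$ has $\Upsilon=t_\alpha$. So the crossing occurs whenever the other coordinates lie in a neighbourhood of this sequence, an event of positive probability. $\Box$

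**Proof of Corollary 10.** The function $\hat D$ is a linear combination of 1 and the coordinates of $\sigma^4\lambda$, with consistent coefficients. By (13), $\hat S_1(g)/\hat I=O_P(1)$ for each of these functions. By linearity, (13) and (14), the statistic equals
$$\frac1{\sqrt n}\sum_{j=1}^n\Big[\{D(X_j)-ED\}\frac{\psi_{nj}}{I_n}+ED\,(\varepsilon_j^2-1)\Big]+E(D\rho)-\hat b^TE(D\lambda)+o_P(1).$$
Here $E(D\lambda)=0$, and the variance of a summand tends to $\mathrm{Var}(D)/I+\kappa(ED)^2$. Lindeberg's theorem gives the result. $\Box$

### A.3 Proofs of the results in Section 4

We use the following fact (van der Vaart and Wellner, 1996, Lemma 3.10.11). If $\sqrt n(dP_n^{1/2}-dP^{1/2})\to\frac12\chi\,dP^{1/2}$ in $L_2$, then under $P$ the log-likelihood ratio of $n$ observations is $n^{-1/2}\sum_{j=1}^n\chi_j-\frac12E\chi^2+o_P(1)$. We call $\chi$ the score.

**Proof of Theorem 11.** Under a local null sequence, undoing the standardization gives
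$$Y=m^\dagger(X)+\sigma^\dagger(X)\varepsilon^\dagger,\qquad \varepsilon^\dagger\sim(1+n^{-1/2}\pi)\,dF .$$
The function $m^\dagger$ satisfies A.1. Since $\mathrm{Var}(\varepsilon^\dagger)=1+n^{-1/2}E\{\varepsilon^2\pi(\varepsilon)\}+O(n^{-1})$, the function $\sigma^\dagger$ satisfies $H_{1,n}$ with direction
$$\rho^\dagger=b^T\lambda+b_0-E\{\varepsilon^2\pi(\varepsilon)\}.$$

(i) If $\varepsilon^\dagger$ had law $F$, Theorem 7 would give $V_n=\zeta_n+\mu_n+o_P(1)$, with the bounded shifts
$$\mu_{n,i}=-I_0\,E(g^\circ_{n,i})\,E\{\varepsilon^2\pi(\varepsilon)\}.$$
Here we used $I_0b_0=0$. The actual law is contiguous to this one, with score $\pi$. The covariance between $\zeta_{n,i}=S_n(g^\circ_{n,i})$ and $n^{-1/2}\sum_{j=1}^n\pi(\varepsilon_j)$ is exactly $-\mu_{n,i}$. Along subsequences on which $\mu_n$ converges, the joint central limit theorem and Le Cam's third lemma show that the two shifts cancel.

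(ii) Let $m$ and $\sigma$ belong to the alternative. Fix $b$ and put $h=\rho-b^T\lambda$. For a free scale, take $\pi=0$ and $b_0=Eh$. For a fixed scale and large $M$, take
$$\pi(x)=-Eh\;\frac{\min(x^2,M)-E\min(\varepsilon^2,M)}{\mathrm{Cov}\{\min(\varepsilon^2,M),\varepsilon^2\}} .$$
The denominator is at least $\mathrm{Var}\min(\varepsilon^2,M)$, which tends to $\kappa\in(0,\infty]$ as $M\to\infty$. In both cases $\rho^\dagger=b^T\lambda+Eh$ and $\limsup_{M\to\infty}E\pi^2\le I_0(Eh)^2$.

By Lemma 13, choose $z$ with $\mathcal J(\varepsilon-z)=4I$. Choose the null regression function so that $m^\dagger=m+z(\sigma-\sigma^\dagger)$. It satisfies A.1, by the smoothness assumed in the theorem. The variable $U=\{Y-m(X)\}/\sigma(X)-z$ equals $\varepsilon-z$ under the alternative. Under the null sequence it equals $e^{t_n(X)/2}(\varepsilon^\dagger-z)$, where, uniformly,
$$t_n=-n^{-1/2}(h-Eh)+O(n^{-1}).$$

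Let $p_t$ be the density of $e^{t/2}(\varepsilon-z)$ with respect to Lebesgue measure plus a unit mass at 0. By the results of Ruckdeschel and Rieder quoted in Section 3.3, this family is differentiable in quadratic mean at $t=0$, with a centred score $\ell_0$ of variance $I$. Under the null sequence, the conditional density of $U$ given $X=x$ is
$$p_{t_n(x)}(y)\,\{1+n^{-1/2}\pi(z+e^{-t_n(x)/2}y)\}.$$
Since $\pi$ is bounded and continuous, the null law of $(X,U)$ has, relative to the alternative, the score
$$\chi=-\{h(X)-Eh\}\ell_0(U)+\pi(z+U),\qquad E\chi^2=I\,\mathrm{Var}(h)+E\pi^2 .$$
The likelihood ratio expansion and the Neyman–Pearson lemma bound the asymptotic power by $P\{Z+(E\chi^2)^{1/2}>z_\alpha\}$. Let $M\to\infty$ and take the infimum over $b$. $\Box$

**Proof of Theorem 12.** Dividing $Y$ by $\sigma(X;\theta_0)$, we may assume that this function equals 1. Let $\delta=n^{-\beta}$ with $1/d<\beta<1/(4s)$. Take a smooth compactly supported function $\vartheta$ with $\sum_{i\in\mathbb Z^d}\vartheta^2(x-i)=1$. With independent standard normal coefficients, put
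$$m(x)=n^{-1/4}\rho^{1/2}(x)\sum_{i\in\mathbb Z^d}Z_i\,\vartheta(x/\delta-i).$$
Then $\|m\|_{(s)}=O_P(n^{-1/4}\delta^{-s}\sqrt{\log n})=o_P(1)$. The test therefore has asymptotic level at most $\alpha$ under this mixture of null models.

Given the design, the responses are $N(0,\Gamma_n)$ under the alternative, where $\Gamma_n=\mathrm{diag}\{1+n^{-1/2}\rho(X_j)\}$. Under the mixture they are $N(0,\Gamma_n+\Delta_n)$. The matrix $\Delta_n$ has zero diagonal. Its other entries are $O(n^{-1/2})$ and vanish unless $\|X_j-X_l\|\le C\delta$. Averaging over the design, its Frobenius norm satisfies $E\|\Delta_n\|_F^2=O(n\delta^d)\to0$.

When $\|\Delta_n\|_F\le1/2$, the Kullback–Leibler divergence between the two normal laws is at most $\|\Delta_n\|_F^2$. By Pinsker's inequality, the total variation distance between the mixture and the alternative tends to zero. $\Box$

## References

Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

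Bickel PJ (1978) Using residuals robustly I: tests for heteroscedasticity, nonlinearity. *Ann. Statist.* 6, 266–291.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities.* Oxford University Press.

Cai TT, Levine M, Wang L (2009) Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* 100, 126–136.

Carrasco M, Florens JP (2000) Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Chown J, Müller UU (2018) Detecting heteroscedasticity in non-parametric regression using weighted empirical processes. *J. Roy. Statist. Soc. Ser. B* 80, 951–974 (correction, 2019).

Dette H, Hetzler B (2008) A martingale-transform goodness-of-fit test for the form of the conditional variance. arXiv:0809.4914.

Dette H, Neumeyer N, Van Keilegom I (2007) A new test for the parametric form of the variance function in non-parametric regression. *J. Roy. Statist. Soc. Ser. B* 69, 903–917.

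Fan J, Liao Y, Yao J (2015) Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

Feng Y, Song X (2026) Robust tests for heteroskedasticity in nonparametric regression under covariate-dependent higher-order moments. arXiv:2611.15625.

Feuerverger A, McDunnough P (1981) On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* 43, 20–27.

Hammerstrom T (1981) Asymptotically optimal tests for heteroscedasticity in the general linear model. *Ann. Statist.* 9, 368–380.

Hu Y, Li H, Tan F (2022) Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

Kotekal S, Kundu S (2023) Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Linton OB, Steigerwald DG (2000) Adaptive testing in ARCH models. *Econometric Rev.* 19, 145–174.

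Massey JL (1963) *Threshold Decoding.* MIT Press.

Neyman J (1959) Optimal asymptotic tests of composite statistical hypotheses. In Grenander U (ed), *Probability and Statistics*, 213–234. Wiley.

Pardo-Fernández JC, Jiménez-Gamero MD (2018) A model specification test for the variance function in nonparametric regression. arXiv:1807.08702.

Ruckdeschel P, Rieder H (2010) Fisher information of scale. arXiv:1005.0983.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes.* Springer.

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Wright EM (1935) On Tarry's problem (I). *Quart. J. Math.* 6, 261–267.
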